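\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\opt}{\operatorname{opt}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Uncomputability of Smallest \\ Cylindrical Algebraic Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truth table invariant cylindrical algebraic decompositions (CADs) were introduced to avoid building cells that a problem does not need. We show that no algorithm can fully achieve this, however long it runs. It is undecidable whether an integer polynomial in eight variables has a sign-invariant CAD with at most 91 cells. Every algorithm that always returns such a CAD produces arbitrarily many cells on some polynomials for which 91 suffice, even if it may choose the variable ordering. For at most $n$ polynomials of large degree $d$ in $n\ge14$ ordered variables, the best approximation ratio that any algorithm can guarantee is $d^{2^{\Theta(n)}}$, which Collins' original algorithm already attains. These results use the usual definition of a CAD, with continuous sections. For analytic sections we prove the weaker statement that the optimum in $8k$ variables cannot be approximated within a factor $2^k$.
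\end{abstract}

\section{Introduction}
\label{sec:Intro}

A cylindrical algebraic decomposition (CAD) usually has many more cells than the problem in hand requires, and much of the work on CAD aims to remove the excess. For this purpose Bradford, Davenport, England, McCallum and Wilson \cite{BDEMW13} defined truth table invariant CADs (TTICADs), in which only the truth values of given formulae must be constant on each cell, and showed how to build them directly. The natural end point of this programme is an algorithm that returns a smallest TTICAD for its input, or one guaranteed to be not much larger. Since the theory of the real field is decidable \cite{Tarski51}, one might expect the only obstacle to be running time.

We prove that no such algorithm exists. The smallest number of cells is uncomputable, already for a single equation in eight variables. As the number of variables grows, every algorithm exceeds that number by a doubly exponential factor on some inputs.

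\subsection{Background on CAD}

We fix notation for the decompositions introduced by Collins \cite{Collins75}.

\begin{definition}
Let $x_1\prec\dots\prec x_n$ be ordered variables. A {\em cylindrical decomposition} $\D=\D_n$ of $\R^n$ is built from partitions $\D_j$ of $\R^j$ into {\em cells}, starting from the single cell $\R^0$. For each $c\in\D_{j-1}$ we choose continuous functions $\theta_1<\dots<\theta_r$ on $c$, where $r\ge0$. Their graphs ({\em sections}) and the $r+1$ regions into which these cut $c\times\R$ ({\em sectors}) form the {\em stack} over $c$, and these stacks make up $\D_j$.

We call $\D$ a {\em CAD} if all the functions are semi-algebraic, and {\em analytic} if they are also analytic. We write $|\D|$ for the number of cells.
\end{definition}

Cells are connected, and $|\D_j|\le|\D|$. We use the following standard facts.
\begin{itemize}
\item[(F1)] If $S$ is a union of cells of $\D_j$, then the sets obtained from $S$ by applying $\exists x_j$ or $\forall x_j$ are unions of cells of $\D_{j-1}$.
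\item[(F2)] Fixing the values of $x_1,\dots,x_j$ turns the cells above one cell of $\D_j$ into a cylindrical decomposition of $\R^{n-j}$.
\item[(F3)] Suppose $\D$ is sign-invariant for $p$. If $p$ has finitely many zeros on a line parallel to the $x_n$-axis, then each lies on a section. In particular, if $p$ is monic in $x_n$ then its number of distinct real roots is constant over each cell of $\D_{n-1}$.
\end{itemize}

Earlier work on the number of cells falls into four groups.
\begin{enumerate}
\item {\em Building fewer cells.} For $m$ polynomials of degree at most $d$, Collins' algorithm builds $(2md)^{2^{O(n)}}$ cells. Savings come from smaller projection operators \cite{McCallum98,MPP19}, equational constraints \cite{McCallum99,EBD20,DEM26} and truth table invariance \cite{BDEMW13,BDEMW16}.
\item {\em Lower bounds.} Some inputs admit only doubly exponential CADs \cite{DH88,BD07}. This does not rule out an algorithm whose output is large only when it has to be.
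\item {\em Merging cells.} Brown \cite{Brown98} simplifies a CAD after it has been built. Michel, Mathonet and Z\'ena\"idi \cite{MMZ24,MMZ26} merge cells until no further merging is possible, and suggest the least possible cell count as a benchmark for CAD algorithms.
\item {\em Coarsest CADs.} A CAD refined by all others for the same input exists for semi-algebraic sets in $\R^2$, but not always in $\R^3$ \cite{MMZ24,MMZ26}. It does exist for finite families of algebraic sets in $\R^3$ \cite{Michel26}.
\end{enumerate}
The last two groups are closest to this paper. In particular, the observation that a discontinuous boundary can leave a real choice of CAD is taken from \cite{MMZ24}. We know of no earlier undecidability or inapproximability result for the smallest number of cells.

\subsection{Smallest TTICADs}
\label{subsec:results}

A TTICAD for a list of quantifier free formulae is a CAD on each cell of which every formula has constant truth value \cite{BDEMW13}. As our results are negative, we state them for the simplest lists, in which each formula is one equation and so is its own equational constraint. Since cells are connected, a TTICAD for the equations $p=0$, $p\in A$, is the same thing as a sign-invariant CAD for $A$.

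\begin{definition}
For a finite set $A$ of integer polynomials in ordered variables, $\opt(A)$ is the least number of cells in a sign-invariant CAD for $A$, and $\opt^\omega(A)$ is the least number in an analytic one. A {\em CAD algorithm} is any algorithm that terminates on every $A$ and returns a sign-invariant CAD for it.
\end{definition}

No restriction is placed on method or running time. We prove the following.
\begin{itemize}
\item For one polynomial in eight variables it is undecidable whether $\opt\le91$. On the polynomials with $\opt\le 91$, the output of every CAD algorithm is unbounded, even if it may reorder the variables (Theorem \ref{thm:eight}).
\item Let $n\ge14$ and keep the ordering fixed. For arbitrarily large $d$, every CAD algorithm returns more than $(d/3)^{2^{\lfloor (n-14)/5\rfloor}}$ cells on some set of at most $n$ polynomials of degree at most $d$ for which $7^n$ cells suffice (Theorem \ref{thm:double}).
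\item In $8k$ ordered variables, $\opt^\omega$ cannot be approximated within a factor $2^k$ (Theorem \ref{thm:analytic}).
\end{itemize}
When a coarsest CAD exists it can be found by trying all ways of merging the cells of any CAD. Hence $\opt$ is computable in up to three variables by \cite{Michel26}, in contrast with the first result.

\subsection{Worked Example}
\label{subsec:example}

Consider, with $x\prec y\prec z\prec w$, the polynomial
\begin{equation}\label{eq:example}
w^5+zw^3+\bigl(z(x^2+y^2)-y^2\bigr)w .
\end{equation}
Its number of real roots in $w$ changes where $z=y^2/(x^2+y^2)$, or at $z=0$ when $x=y=0$. This boundary is discontinuous at the origin, so the plane must be divided. The usual projection operators produce $x^2+y^2$ and split the $x$-axis at $0$. We shall see in Section \ref{subsec:example2} that it is cheaper to leave the $x$-axis whole and pass one section through the origin in a suitable direction.

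In higher dimensions such a section must choose its directions continuously around the singular point. This is a problem of homotopy theory, and we make it undecidable.

\section{Discontinuous Boundaries}
\label{sec:boundaries}

\subsection{Prescribing a Section}

Let $u=(u_1,\dots,u_l)$, and let $P,Q\in\Z[u]$ satisfy $0\le P\le Q$ on $\R^l$. Define
\begin{equation}\label{eq:quintic}
f(u)=\begin{cases}P(u)/Q(u)&\text{if }Q(u)>0,\\ 0&\text{if }Q(u)=0,\end{cases}
\qquad p=w^5+zw^3+(zQ-P)w .
\end{equation}
We call $p$ the {\em quintic} of $(P,Q)$. Note that $0\le f\le1$.

\begin{lemma}\label{lem:quintic}
Order the variables so that $z\prec w$ are the last two.
\begin{itemize}
\item[(a)] As a polynomial in $w$, $p$ has three distinct real roots if $z<f(u)$, and one otherwise.
\item[(b)] If a cylindrical decomposition $\D$ is sign-invariant for $p$, then $f$ is continuous on each cell of $\D_l$, and $|\D|\ge13|\D_l|$.
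\item[(c)] A CAD $\D_l$ of $\R^l$ on whose cells $f$ is continuous extends to a sign-invariant CAD for $p$ with $13|\D_l|$ cells, using at most three sections in each new stack. If $\D_l$ is analytic and $f$ is analytic on its cells, then the extension is analytic.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The non-zero real roots are the square roots of the positive roots of $X^2+zX+(zQ-P)$. If $z\ge f(u)$ then all its coefficients are non-negative, so there is no positive root. If $z<f(u)$ and $Q(u)>0$ then the constant term is negative, so there is exactly one. If $z<f(u)$ and $Q(u)=0$ then $z<0$ and the roots are $0$ and $-z$. Thus for $z<f(u)$ the real roots of $p$ are $0$ and $\pm\omega$, where
\[
\omega=\Bigl(\tfrac12\bigl(-z+\sqrt{z^2+4(P-zQ)}\bigr)\Bigr)^{1/2}
\]
and both radicands are positive.

(b) By (a) and (F3), the set $\{z<f(u)\}$ is a union of cells of $\D_{l+1}$. Over $c\in\D_l$, consider the lowest cell not in this set. It contains the least point $f(u)$ of each remaining half-line, so it is a section and equals the graph of $f$ on $c$. Hence $f$ is continuous on $c$. There is a sector below this section with at least $7$ cells over it. The section, and a sector above it, each have at least $3$.

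(c) Over each cell of $\D_l$ use the section $z=f(u)$. Then use $w=0$ and $w=\pm\omega$ over the lower sector, and $w=0$ over the other two cells. The function $\omega$ is analytic near every point with $z<f(u)$.
\end{proof}

\subsection{Worked Example}
\label{subsec:example2}

The polynomial \eqref{eq:example} is the quintic of $(y^2,\,x^2+y^2)$. For any $a\in\Q$, divide the plane into three cells by the section $y=ax^2$. On this section $f=a^2x^2/(1+a^2x^2)$, including at the origin, and the two sectors avoid the origin. Lemma \ref{lem:quintic}(c) gives an analytic CAD with $39$ cells. As $f$ is not continuous on $\R^2$, part (b) shows that $39$ is optimal.

Different values of $a$ give different optimal CADs, so this hypersurface has no coarsest CAD. Thus the theorem of \cite{Michel26} does not extend to $\R^4$.

\section{The Reduction}
\label{sec:reduction}

Our source of undecidability is the following theorem, in which $\F$ is the free group of rank two. A proof is in \cite[Chapter IV.4]{LS77}.

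\begin{theorem}[\cite{Mihailova58}]\label{thm:mihailova}
There is a finitely generated subgroup $H\le\F\times\F$ such that no algorithm decides whether a given word $e$ in the four standard generators represents an element of $H$.
\end{theorem}

We fix such an $H$, and write $e\in H$ or $e\notin H$ accordingly.

\subsection{A Hypersurface to Avoid}

Turning a group-theoretic problem into one about extending continuous maps is a classical idea; see \cite{CKMVW14}, and \cite{FK15} for an application to solving equations. We need a version in which the constraint is a single polynomial. Write $\xi=(\xi_1,\xi_2)$ and $\eta=(\eta_1,\eta_2,\eta_3)$, and let $|\cdot|$ be the Euclidean norm.

\begin{proposition}\label{prop:avoid}
From a word $e$ one can compute $g\in\Z[\xi,\eta]$ of even degree $\nu\ge2$, with homogeneous part of degree $\nu$ equal to $\kappa|\xi|^\nu$ for some $\kappa>0$, such that the following hold.
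\begin{itemize}
\item[(a)] If $e\in H$, there is $\sigma:\R^2\to\R^3$ with $g(\xi,\sigma(\xi))>0$ for all $\xi$, whose components are polynomials over $\Q$ in
\begin{equation}\label{eq:stereo}
\frac{\xi_1}{1+|\xi|^2},\qquad \frac{\xi_2}{1+|\xi|^2},\qquad \frac1{1+|\xi|^2}.
\end{equation}
\item[(b)] If $e\notin H$, then $g(\xi,\sigma(\xi))$ has a zero for every continuous map $\sigma:[-4,4]^2\to\R^3$.
\end{itemize}
\end{proposition}

\begin{proof}
{\em Step 1: data independent of $e$.}
Consider the pairs of lines
\[
L_+=\{(1,0),(2,0)\}\times\R,\qquad L_-=\{(-1,0),(-2,0)\}\times\R .
\]
Put $Y_\pm=\R^3\setminus L_\pm$ and $Y=Y_+\cap Y_-$. All loops are based at $0$. The group $\pi_1(Y_\pm)$ is freely generated by two polygonal loops with rational vertices in the half-space $\pm\eta_1\ge0$. These loops are contractible in $Y_\mp$, because that half-space is convex and misses $L_\mp$. Call the four of them the {\em basic loops}. The homomorphism
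\[
\iota:\pi_1(Y)\to\pi_1(Y_+)\times\pi_1(Y_-)\cong\F\times\F
\]
induced by the inclusions sends them to the standard generators.

Represent the generators of $H$ by polygonal loops in $Y$, each with at least three edges. Move all their vertices, except the first and last, slightly to rational points in general position. The loops now form an embedded wedge of circles $\Gamma\subset Y$, and $\iota$ maps the classes of loops in $\Gamma$ onto $H$.

The polyhedron $\Gamma$ has a neighbourhood in $Y$ which deformation retracts onto it \cite{RS72}. Fix a rational $\varepsilon>0$ such that this neighbourhood contains all points within $\varepsilon$ of $\Gamma$, and such that all points within $\varepsilon$ of a basic loop lie in $Y$. Fix also compact rational polyhedra $B_\pm\subset Y_\pm$ which are retracts of $Y_\pm$ and contain $\Gamma$ and the basic loops. A large cube, with thin open square tubes about $L_\pm$ removed, will do.

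\smallskip
{\em Step 2: a forbidden set.}
Given $e$, concatenate basic loops and their inverses to obtain a rational piecewise linear map $\gamma:\R\to Y$, equal to $0$ outside $(-1,1)$, with $\iota[\gamma]=e$. Let $K$ be the closed set of points $(\xi,\eta)\in[-3,3]^2\times\R^3$ satisfying at least one of the following:
\begin{itemize}
\item[(K1)] $\xi_2\ge0$ and $\eta\in L_+$, or $\xi_2\le0$ and $\eta\in L_-$;
\item[(K2)] $\xi_2=0$ and $\operatorname{dist}(\eta,\Gamma)\ge\varepsilon$;
\item[(K3)] $\xi$ is on the boundary of $[-3,3]^2$ and $|\eta-\gamma(\xi_1)|\ge\varepsilon$.
\end{itemize}
We claim that if the graph of a continuous $\sigma:[-3,3]^2\to\R^3$ misses $K$, then $e\in H$.

For $t\in[-3,3]$ let $\gamma_t$ be the path $\sigma(\cdot,t)$, with both ends joined to $0$ by straight segments. By (K3) these segments lie within $\varepsilon$ of $0$, and hence in $Y$. By (K1), $\gamma_0$ is homotopic to $\gamma_3$ in $Y_+$ and to $\gamma_{-3}$ in $Y_-$. By (K3), straight-line homotopies in $Y$ join $\gamma_3$ and $\gamma_{-3}$ to $\gamma$. Therefore $\iota[\gamma_0]=e$. By (K2), $\gamma_0$ stays within $\varepsilon$ of $\Gamma$, so $\iota[\gamma_0]\in H$. This proves the claim.

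\smallskip
{\em Step 3: a permitted set.}
Fix a rational piecewise linear function $\chi$ equal to $1$ on $[-3,3]$ and to $0$ outside $[-4,4]$. Put $\tau(\xi)=\chi(\xi_2)\gamma(\xi_1)$. Let $J$ be the union of
\[
[-1,1]^2\times\Gamma,\qquad [-1,1]\times[1,2]\times B_+,\qquad [-1,1]\times[-2,-1]\times B_-
\]
and the graph of $\tau$ over the complement of $(-1,1)\times(-2,2)$. Then $J$ is closed, and none of (K1)--(K3) holds at a point of $J$ over $[-3,3]^2$. So $J\cap K=\emptyset$.

If $e\in H$, then $J$ contains the graph of a continuous map $\sigma_0:\R^2\to\R^3$. To see this, take a loop $\gamma':[-1,1]\to\Gamma$ with $\iota[\gamma']=e$, and set $\sigma_0(\xi)=\gamma'(\xi_1)$ on $[-1,1]^2$. On $[-1,1]\times[1,2]$ use a based homotopy from $\gamma'$ to $\gamma$ in $Y_+$, composed with the retraction onto $B_+$. Do the same on $[-1,1]\times[-2,-1]$ with $Y_-$ and $B_-$, and use $\tau$ elsewhere. The pieces agree where they meet, and $\sigma_0=0$ outside $[-4,4]^2$.

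\smallskip
{\em Step 4: the polynomial.}
Let $\Lambda=\{(4,0)\}\times\R^3$. We show that some integer polynomial $g$, with leading homogeneous part as in the statement, satisfies
\begin{equation}\label{eq:separate}
g<0\text{ on }K,\qquad g>0\text{ on }J\cup\Lambda .
\end{equation}
Work in the compact space $\{|\xi|\le6\}\times(\R^3\cup\{\infty\})$. The part $J'$ of $J$ with $|\xi|\le6$ is compact, and $(4,0)\notin[-3,3]^2$. So $K$ and $J'\cup\Lambda$ have disjoint closures in this space.

The functions $\xi_i$, $\eta_i/(1+|\eta|^2)$ and $1/(1+|\eta|^2)$ are continuous on the space and separate its points. By the Stone--Weierstrass theorem, some polynomial in them over $\Q$ is less than $-1$ on $K$ and greater than $1$ on $J'\cup\Lambda$. Multiplying by a power of $1+|\eta|^2$ gives $g_0\in\Q[\xi,\eta]$ with the same two properties.

Now consider $g_0+(|\xi|^2/25)^j$. On $K$ we have $|\xi|^2\le18$, so the added term is less than $1$. On $J\setminus J'$ we have $\eta=0$ and $|\xi|>6$, so for large $j$ the added term exceeds $|g_0|$ there. Taking also $2j>\deg g_0$ and clearing denominators gives $g$.

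Formulae over $\Q$ for $K$ and $J$ can be written down from $e$. We can therefore find a suitable $g$ by enumerating polynomials with the required leading part and testing \eqref{eq:separate} by Tarski's procedure.

\smallskip
{\em Step 5: conclusion.}
Suppose $g(\xi,\sigma(\xi))$ has no zero on $[-4,4]^2$. It is positive at $(4,0)$, hence everywhere on the square. The graph of $\sigma$ then misses $K$, so $e\in H$ by Step 2. This proves (b).

For (a), we have $g(\xi,\sigma_0(\xi))>0$ for all $\xi$. The form of the leading part gives $g(\xi,\eta)>0$ when $|\eta|\le1$ and $|\xi|$ is large, and $\sigma_0$ vanishes for large $|\xi|$. By compactness there is $\delta>0$ such that $g(\xi,\eta)>0$ whenever $|\eta-\sigma_0(\xi)|<\delta$. The map $\sigma_0$ is continuous on $\R^2\cup\{\infty\}$, whose points are separated by the functions \eqref{eq:stereo}. So it can be approximated uniformly within $\delta$ by a map $\sigma$ of the required form.
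\end{proof}

\subsection{A Singular Point}

We now concentrate the whole problem at one point. With $x=(x_1,x_2,x_3)$ and $y=(y_1,y_2,y_3)$, homogenise $g$ to the form
\[
G(x,y)=x_3^{\nu}\,g(x_1/x_3,\ x_2/x_3,\ y/x_3).
\]
On $x_3=0$ it equals $\kappa(x_1^2+x_2^2)^{\nu/2}$. Put
\[
P_0=(|x|^2+|y|^2)^{\nu+1},\qquad Q_0=P_0+G^2,
\]
and let $f_0$ be the function that \eqref{eq:quintic} associates with $(P_0,Q_0)$. It is analytic away from the origin and is $0$ at the origin. It equals $1$ at every other zero of $G$.

\begin{lemma}\label{lem:point}
\begin{itemize}
\item[(a)] If $e\in H$, there is a continuous semi-algebraic map $s:\R^3\to\R^3$ with $s(0)=0$ such that $f_0(x,s(x))$ is continuous on $\R^3$.
\item[(b)] If $e\notin H$, and $s$ is any continuous map from a neighbourhood of $0\in\R^3$ to $\R^3$ with $s(0)=0$, then $f_0(x,s(x))$ is discontinuous at $0$.
\end{itemize}
\end{lemma}

\begin{proof}
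(a) Take $\sigma$ from Proposition \ref{prop:avoid}(a). Put $s(x)=x_3\,\sigma(x_1/x_3,x_2/x_3)$ for $x_3\ne0$, and $s(x)=0$ otherwise. For $x\neq0$ each component is $x_3$ times a polynomial in the functions $x_ix_3/|x|^2$. So $s$ is analytic for $x\ne0$ and homogeneous of degree $1$, hence continuous.

We have $G(x,s(x))>0$ for $x\ne0$. This follows from the choice of $\sigma$ when $x_3\ne0$, as $\nu$ is even, and from $\kappa>0$ when $x_3=0$. Hence
\[
U(x)=P_0(x,s(x))/G(x,s(x))^2
\]
is analytic for $x\ne0$ and homogeneous of degree $2$. Thus $f_0(x,s(x))=U/(1+U)$ tends to $0$ as $x\to0$.

(b) For small $t>0$ apply Proposition \ref{prop:avoid}(b) to $\xi\mapsto s(t\xi_1,t\xi_2,t)/t$. It gives a point $x=t(\xi_1,\xi_2,1)$ with $\xi\in[-4,4]^2$ and $G(x,s(x))=0$. There $f_0(x,s(x))=1$, and these points tend to $0$ with $t$.
\end{proof}

Copying the singular point over a grid makes the second case as expensive as we wish. For a function $q:\R\to\R$ we write $q(x)=(q(x_1),q(x_2),q(x_3))$.

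\begin{lemma}\label{lem:grid}
Let $e\notin H$. Let $q:\R\to\R$ be continuous, with $N$ distinct zeros at each of which it is a local homeomorphism. Let $\D$ be a cylindrical decomposition of $\R^6$, in any ordering of the variables $x,y$, on whose cells $f_0(q(x),y)$ is continuous. Then $|\D|>N$.
\end{lemma}

\begin{proof}
Suppose $|\D|\le N$, so that every stack has fewer than $N$ sections. Choose a point $(x^*,0)$ one coordinate at a time, following the ordering of $\D$. Each $y_i$ is set to $0$. Each $x_i$ is set to one of the $N$ zeros of $q$ for which the point built so far lies in a sector. Let $C$ be the cell containing $(x^*,0)$.

For $x$ near $x^*$ define $s(x)$, again following the ordering. If $C$ is given at the level of $y_i$ by a section $\theta$, let $s_i(x)$ be the value of $\theta$ at the earlier coordinates. If it is given by a sector, let $s_i(x)=0$.

By induction on the level, the coordinates defined so far are continuous in $x$, agree with those of $(x^*,0)$ at $x^*$, and lie in the projection of $C$ for $x$ near $x^*$. At a section this holds by definition. At a sector, which includes every $x_i$ level, it holds because strict inequalities between continuous functions persist near $x^*$.

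Hence $s$ is continuous, $s(x^*)=0$ and $(x,s(x))\in C$. So $f_0(q(x),s(x))$ is continuous near $x^*$. Composing with a local inverse of $x\mapsto q(x)$ contradicts Lemma \ref{lem:point}(b).
\end{proof}

\section{Limits on CAD Algorithms}
\label{sec:limits}

\subsection{One Polynomial in Eight Variables}

\begin{theorem}\label{thm:eight}
No algorithm decides whether a given $p\in\Z[x_1,\dots,x_8]$ has $\opt(\{p\})\le91$. Moreover, for every CAD algorithm, even one that may choose the variable ordering, and every $N$, there is such a polynomial with $\opt(\{p\})\le91$ on which the algorithm returns more than $N$ cells.
\end{theorem}

\begin{proof}
From $e$ and $N\ge1$ we compute a polynomial $p^*$ with two properties.
\begin{itemize}
\item[(i)] If $e\in H$, then $\opt(\{p^*\})\le91$.
\item[(ii)] If $e\notin H$, then every sign-invariant cylindrical decomposition for $p^*$, in every variable ordering, has more than $N$ cells.
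\end{itemize}
Taking $N=91$ then gives the first assertion, by Theorem \ref{thm:mihailova}. If the second failed for some algorithm and some $N$, we could decide whether $e\in H$ by counting the cells that it returns for $p^*$.

Let $q(t)=\prod_{j=1}^N(t-2j)$. Its values at $t=1,3,\dots,2N+1$ are non-zero integers of alternating sign. Write $u=(u_1,\dots,u_6)=(x,y)$. Let $p$ be the quintic of $\bigl(P_0(q(x),y),\,Q_0(q(x),y)\bigr)$, whose associated function is $f(u)=f_0(q(x),y)$. Put $S(u)=\sum_i q(u_i)$ and
\[
p^*=p\circ\Psi,\qquad \Psi(u,z,w)=\bigl(u,\ z-2S(u),\ w-q(z)-S(u)\bigr).
\]
The given ordering is $u_1\prec\dots\prec u_6\prec z\prec w$. In any ordering that ends with $z\prec w$, the map $\Psi$ translates $z$ and $w$ by polynomials in earlier variables. In those orderings it therefore matches the decompositions for $p^*$ with those for $p$, preserving the number of cells.

For (i), leave $x$-space undivided and take $s$ from Lemma \ref{lem:point}(a). Use the section $y_1=s_1(q(x))$. Over that section use $y_2=s_2(q(x))$, and over that one use $y_3=s_3(q(x))$. Use no other sections. This CAD of $\R^6$ has $7$ cells, one of which is the graph of $s(q(x))$. The function $f$ is continuous on this graph by Lemma \ref{lem:point}(a). It is continuous on the other six cells because the graph contains every point with $q(x)=0$ and $y=0$. Lemma \ref{lem:quintic}(c) now gives $7\cdot13=91$ cells.

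For (ii) there are three cases.

{\em The ordering ends with $z\prec w$.} Apply Lemmas \ref{lem:quintic}(b) and \ref{lem:grid}.

{\em The last variable $v$ is not $w$.} The polynomial $p^*$ has the factor $w-q(z)-S(u)$. This equals $-q(v)$ plus a polynomial in the other variables, which is monic and linear in $w$. Fix those variables so that this polynomial has absolute value less than $1$ and $p^*$ is not identically zero in $v$. This is possible because the first condition is open and non-empty, and the second holds on a dense set. The factor then changes sign at least $N$ times on the resulting line. By (F3) some stack has at least $N$ sections.

{\em The ordering ends with $u_i\prec w$.} By Lemma \ref{lem:quintic}(a) and (F3), the set $\{z-2S(u)<f(u)\}$ is a union of cells of $\D_7$. On the line where $z=0$ and $u_j=2$ for $j\ne i$, its defining condition is $-2q(u_i)<f(u)$. As $0\le f\le1$, this is alternately true and false at $u_i=1,3,\dots,2N+1$. So the line meets at least $N+1$ cells.
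\end{proof}

The theorem applies in particular to any effective projection operator followed by any effective procedure for merging cells. A CAD with 91 cells could be found by exhaustive search if it were known to exist. The difficulty is that the search has no computable stopping point.

\begin{corollary}
There is no computable function $b$ with the following property: every $p\in\Z[x_1,\dots,x_8]$ with $\opt(\{p\})\le91$ has a sign-invariant CAD with at most $91$ cells, each defined by a quantifier free formula with at most $b(p)$ atoms of degree at most $b(p)$.
\end{corollary}

\begin{proof}
The existence of such a CAD is expressed by a first-order sentence which quantifies over the coefficients of the atoms. If $b$ existed, deciding this sentence for $p^*$ with $N=91$ would decide whether $e\in H$.
\end{proof}

\begin{remark}
Theorem \ref{thm:eight} remains true if sections are required to be of class $C^r$, for any fixed finite $r$. Replace $q$ by $q^{2r+1}$, which has all the properties used above. The functions obtained from $s$ and $U$ by raising each argument to the power $2r+1$ are analytic away from $0$ and homogeneous of degree greater than $r$. They are therefore of class $C^r$, and so is the CAD in (i).
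\end{remark}

\begin{remark}
Asking for order-invariance \cite{McCallum98} does not help. Add a last variable $v$ and consider $\{v,\ v-p^*\}$. Both polynomials have order $1$ at all their zeros, so sign- and order-invariance coincide. In the given ordering $5\cdot91$ cells suffice when $e\in H$. When $e\notin H$ more than $N$ are needed, since $\D_8$ is sign-invariant for $p^*$ by (F1).
\end{remark}

\subsection{A Doubly Exponential Gap}

We next measure the gap in terms of the degree and the number of variables.

\begin{theorem}\label{thm:double}
Let $n\ge14$ and $k=\lfloor(n-14)/5\rfloor$. For every CAD algorithm that respects the given variable ordering, there are arbitrarily large $d$ with the following property. Some set $A$ of at most $n$ integer polynomials in $n$ variables, of degree at most $d$, has $\opt(A)\le7^n$, while the algorithm returns more than $(d/3)^{2^k}$ cells for $A$.
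\end{theorem}

Collins' algorithm returns $d^{2^{O(n)}}$ cells on every such input. For large $d$, the best ratio of output size to $\opt$ that an algorithm can guarantee on these inputs is therefore $d^{2^{\Theta(n)}}$.

The proof uses Lemma \ref{lem:grid} with a function $q$ that has doubly exponentially many zeros. We obtain it by repeated composition, using the quantifier device of \cite{Heintz83,DH88,BD07}. In \cite{DH88,BD07} the device serves to make every CAD large, whereas here the CAD must stay small when $e\in H$. We achieve this by computing each intermediate value twice, in such a way that every constraint is monotone in the variable for which it is solved.

\begin{proof}
We may assume $n=5k+14$, since unused variables placed last have no effect.

\smallskip
{\em The oscillating function.}
Let $M\ge2$, let $\mathrm{Ch}_M$ be the Chebyshev polynomial of degree $M$, and put
\[
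T(u)=\mathrm{Ch}_M\Bigl(\frac{2u}{1+u^2}\Bigr),\qquad h_0=T,\qquad h_{j+1}=h_j\circ h_j .
\]
The map $T$ sends $M$ disjoint open subintervals of $(-1,1)$ homeomorphically onto $(-1,1)$. So $h_k$ does the same for $M^{2^k}$ intervals, and has $M^{2^k}$ zeros at which it is a local homeomorphism.

Since $|\mathrm{Ch}_M'|\le M^2$ on $[-1,1]$, we have $|T'|\le2M^2$. Hence $|h_j'|<\lambda_j$, where $\lambda_j=(3M^2)^{2^j}$. As $h_j$ is bounded,
\[
m_j(a)=\lambda_ja+h_j(a)
\]
is an increasing semi-algebraic homeomorphism of $\R$.

\smallskip
{\em The input.}
The variables are, in increasing order,
\[
x_1,x_2,x_3,\ \ t_1,t_2,t_3,\ \ y_1,y_2,y_3,\ \ z,w,\ \ \ell_k,u_k,v_k,
\]
followed by the blocks $a_j,b_j,\ell_j,u_j,v_j$ for $j=k-1,\dots,0$. To each $j\le k$ we attach three pairs $(\alpha_{ji},\beta_{ji})$, $i=1,2,3$, of polynomials in the variables before $\ell_j$. For $j=k$ they are $(x_i,t_i)$. For $j<k$ they are
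\[
(u_{j+1},\,a_j),\qquad (u_{j+1},\,b_j),\qquad \bigl(a_j,\ v_{j+1}+\lambda_j(b_j-a_j)\bigr).
\]
The set $A$ consists of the quintic $p$ of $\bigl(P_0(t,y),Q_0(t,y)\bigr)$ together with
\begin{align*}
E_j&=\prod_{i=1}^3\bigl((\ell_j-i)^2+(u_j-\alpha_{ji})^2+(v_j-\beta_{ji})^2\bigr)\qquad(0\le j\le k),\\
R&=(1+u_0^2)^M\bigl(v_0-T(u_0)\bigr).
\end{align*}
These are $k+3$ integer polynomials. If $M\ge\nu+2$, their degrees are at most $d=2M+1$.

\smallskip
{\em If $e\notin H$ then $\opt(A)>M^{2^k}$.}
Let $\D$ be sign-invariant for $A$. Let $\psi_0$ be the formula $R=0$, and let $\psi_{j+1}$ be
\[
\exists a_j\,\exists b_j\,\forall\ell_j\,\forall u_j\,\forall v_j\ (E_j=0\rightarrow\psi_j).
\]
We claim that $\psi_j$ is equivalent to $v_j=h_j(u_j)$. This is clear for $j=0$. If it holds for $j$, then the universal part of $\psi_{j+1}$ says that $\beta_{ji}=h_j(\alpha_{ji})$ for $i=1,2,3$. The first two equations give $a_j=b_j=h_j(u_{j+1})$, and the third then reads $v_{j+1}=h_j(h_j(u_{j+1}))$.

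Consequently $\forall\ell_k\forall u_k\forall v_k\,(E_k=0\rightarrow\psi_k)$ is equivalent to $t=h_k(x)$. All the quantifiers follow the variable ordering. So by (F1), the graph $W=\{t=h_k(x)\}$ is a union of cells of $\D_6$, with exactly one over each cell of $\D_3$.

By Lemma \ref{lem:quintic}(b), applied to $\D_{11}$, the function $f_0(t,y)$ is continuous on each cell of $\D_9$. Take the cells of $\D_9$ above $W$ and delete the coordinates $t$. The result is a cylindrical decomposition of $(x,y)$-space on whose cells $f_0(h_k(x),y)$ is continuous. By Lemma \ref{lem:grid} it has more than $M^{2^k}$ cells.

\smallskip
{\em If $e\in H$ then $\opt(A)\le7^n$.}
We build a CAD with at most three sections in each stack. Leave $x$-space undivided. Over every cell use the section $t_i=h_k(x_i)$ at the level of $t_i$, and $y_i=s_i(t)$ at the level of $y_i$, with $s$ from Lemma \ref{lem:point}(a). Each resulting cell either lies in $\{y=s(t)\}$ or avoids $\{t=y=0\}$. So $f_0(t,y)$ is continuous on it, and Lemma \ref{lem:quintic}(c) supplies the levels $z$ and $w$.

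For $j=k,\dots,0$ we maintain the following condition on the CAD built before the variable $\ell_j$.
\begin{itemize}
\item[$(*_j)$] Each of the three functions $\beta_{ji}-h_j(\alpha_{ji})$ has constant sign on each cell.
\end{itemize}
It holds for $j=k$, by the choice of the sections $t_i=h_k(x_i)$.

Assume $(*_j)$. At the level of $\ell_j$ use the sections $\ell_j=1,2,3$. At the level of $u_j$ use $u_j=\alpha_{ji}$ over the cells with $\ell_j=i$, and no section over the others. At the level of $v_j$ use $v_j=h_j(u_j)$ over every cell, and also $v_j=\beta_{ji}$ over the cells with $\ell_j=i$ and $u_j=\alpha_{ji}$. By $(*_j)$ these last two graphs are identical or disjoint over each cell, so they form a stack.

Now $E_j$ and $v_j-h_j(u_j)$ have constant sign on each cell. When $j=0$ this includes $R$, and the construction is complete.

When $j\ge1$ we must establish $(*_{j-1})$. Write $u,v$ for $u_j,v_j$, and write $a,b,h,m,\lambda$ for the objects with index $j-1$. At the level of $a$ use the graphs
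\[
a=h(u),\qquad a=a^*:=m^{-1}\bigl(v+\lambda h(u)\bigr).
\]
Since $m$ is increasing, $a^*-h(u)$ has the sign of
\[
v+\lambda h(u)-m(h(u))=v-h_j(u),
\]
which is constant on each cell. At the level of $b$ use the graphs
\[
b=h(u),\qquad b=b^*:=\bigl(m(a)-v\bigr)/\lambda .
\]
Here $b^*-h(u)=(m(a)-m(a^*))/\lambda$ has the sign of $a-a^*$, which is now constant on each cell. So both pairs of graphs form stacks. The three functions in $(*_{j-1})$ are $a-h(u)$, $b-h(u)$ and $\lambda(b-b^*)$, and each has constant sign on the new cells.

\smallskip
{\em Conclusion.}
Suppose some algorithm returned at most $(d/3)^{2^k}$ cells on all inputs as in the statement with $d\ge d_0$. Given $e$, take $M=\max(\nu+2,d_0)$ and $d=2M+1$, so that $d/3\le M$. Then $e\in H$ if and only if the output for $A$ has at most $(d/3)^{2^k}$ cells. This contradicts Theorem \ref{thm:mihailova}.
\end{proof}

\begin{remark}
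The large coefficients $\lambda_j$ can be avoided. Replace them by new variables $\mu_0,\dots,\mu_{k-1}$, placed first, and add
\[
(\mu_0-3M^2)^2+\textstyle\sum_{j=0}^{k-2}(\mu_{j+1}-\mu_j^2)^2
\]
to every $E_j$. The lower bound holds in the fibre over $\mu=\lambda$, by (F2). Away from that fibre every $E_j$ is positive, so the same stacks can be used over every cell of a CAD of $\mu$-space that isolates $\lambda$. Take $M=2$ and $k$ at least the length of $p$. The input then has length polynomial in $n=6k+14$, and it is undecidable whether $\opt\le7^n$ or $\opt>2^{2^k}$.
\end{remark}

\subsection{Analytic Decompositions}

The small CADs above are not in general analytic at the singular points, whereas McCallum's theory \cite{McCallum98} produces analytic cells. The analytic optimum is also uncomputable, although the gap we can prove is smaller.

\begin{theorem}\label{thm:analytic}
Let $k\ge1$. No algorithm computes, for every set $A$ of at most $7k$ integer polynomials in $8k$ ordered variables, a number between $\opt^\omega(A)$ and $2^k\opt^\omega(A)$.
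\end{theorem}

\begin{proof}
First let $k=1$, with variables $\xi_1\prec\xi_2\prec t\prec y_1\prec y_2\prec y_3\prec z\prec w$. Put
\[
G_1=G(t\xi_1,t\xi_2,t,y)=t^\nu g(\xi,y/t),\qquad P_1=(t^2+|y|^2)^{\nu+1},\qquad Q_1=P_1+G_1^2 .
\]
Note that $G_1$ vanishes when $t=0$. Let $f_1$ be the function associated with $(P_1,Q_1)$. It is $0$ on the plane $Z=\{t=0,\ y=0\}$ and analytic away from $Z$. It equals $1$ at the zeros of $G_1$ outside $Z$. Let $A$ consist of the quintic of $(P_1,Q_1)$ and the six polynomials $y_1-1,\dots,y_1-6$.

Suppose $e\in H$. With $\sigma$ from Proposition \ref{prop:avoid}(a), put
\[
\eta(\xi,t)=\Bigl(\frac{\sigma_1(\xi)}{1+t^2\sigma_1(\xi)^2},\ \sigma_2(\xi),\ \sigma_3(\xi)\Bigr),
\]
so that $|t\eta_1|\le\frac12$. Leave $(\xi,t)$-space undivided, and use the seven sections $y_1=t\eta_1$ and $y_1=1,\dots,6$. Over the first of these use $y_2=t\eta_2$, and over that use $y_3=t\eta_3$. This is an analytic CAD of $\R^6$ with $19$ cells. One cell is the graph $y=t\eta$, which contains $Z$. On it
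\[
f_1=\frac{t^2(1+|\eta|^2)^{\nu+1}}{t^2(1+|\eta|^2)^{\nu+1}+g(\xi,\eta)^2}.
\]
The denominator never vanishes, because $\eta=\sigma(\xi)$ when $t=0$. So $f_1$ is analytic on every cell, and Lemma \ref{lem:quintic}(c) gives $\opt^\omega(A)\le19\cdot13=247$.

Suppose $e\notin H$, and let $\D$ be any sign-invariant cylindrical decomposition for $A$. By Lemma \ref{lem:quintic}(b), $f_1$ is continuous on the cells of $\D_6$. We claim that $\D_3$ has more than one cell.

Assume not, and let $C\in\D_6$ contain a point $(\xi,0,0)\in Z$. If $C$ were a sector at the level of some $y_i$, it would contain points $(\xi,0,y)$ with $y\ne0$ arbitrarily small. There $f_1=1$, contradicting continuity. So $C$ is the graph of a continuous map $\R^3\to\R^3$, and is closed.

The connected set $Z$ is thus covered by finitely many disjoint closed cells, and so lies in one of them, say $y=\theta(\xi,t)$. The function $f_1(\xi,t,\theta(\xi,t))$ is continuous and vanishes for $t=0$. By compactness it is less than $1$ on $[-4,4]^2\times\{t\}$ for some $t>0$. Then $g(\xi,\theta(\xi,t)/t)$ has no zero on $[-4,4]^2$, contrary to Proposition \ref{prop:avoid}(b). This proves the claim.

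Hence $|\D_3|\ge3$. Each stack of $\D_4$ has the six sections $y_1=1,\dots,6$, so $|\D_6|\ge39$. Lemma \ref{lem:quintic}(b) gives $|\D|\ge507$.

For general $k$ take $k$ copies of $A$ in consecutive blocks of eight variables. If $e\in H$, the product of the CADs above is analytic and has $247^k$ cells. If $e\notin H$, then $\D_8$ has at least $507$ cells. By (F2) and induction each has at least $507^{k-1}$ cells above it. Since $2\cdot247<507$, an approximation within $2^k$ would decide whether $e\in H$.
\end{proof}

\section{Conclusions}
\label{sec:Conc}

From eight variables on, the size of a smallest TTICAD is not computable, even for one equation. It therefore cannot serve as a general benchmark, and no refinement of projection, lifting or merging can always reach it. By Theorem \ref{thm:double}, no algorithm improves on Collins' worst-case ratio to the optimum, except in the constant of the double exponent.

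The hard inputs are specially constructed, and the theorems say nothing against the savings that TTICADs achieve in practice. They show that a guarantee of near optimality must restrict either the inputs or the decompositions used for comparison.

\subsection{Future Work}

The following questions remain open.
\begin{itemize}
\item Is $\opt$ computable in four to seven variables?
\item Can $\opt^\omega$ be approximated within a factor depending only on the number of variables? Theorem \ref{thm:analytic} shows that such a factor must grow at least exponentially.
\item Is the smallest TTICAD computable for linear formulae, or after a generic linear change of coordinates?
\item Can the double exponent $n/5$ in Theorem \ref{thm:double} be raised to $n-O(1)$?
\end{itemize}

\end{document}
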